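\documentclass{llncs}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\slack}{\operatorname{slack}}
\begin{document}

\title{On the Approximability of\\ the Sparsest Wasserstein Barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Any $m$ probability measures with $n$ support points each have a Wasserstein barycenter with at most $mn-m+1$ support points, and linear programming finds one. Borgwardt and Patterson proved that finding a sparsest barycenter is NP-hard for three measures in the plane. We show that the linear programming bound is asymptotically the best that an efficient algorithm can guarantee. For every fixed $m\ge 3$ and uniform measures in the plane, it is NP-hard to distinguish instances that have a barycenter with $n$ points from instances in which every barycenter has at least $(m-o(1))n$ points. The approximation threshold for the support size is therefore exactly $m$. The gap persists if the transport cost may exceed the optimum by a factor $1+n^{-\beta}$, for any fixed $\beta>0$. The proof constructs planar point sets whose barycenters behave like flows of $m-1$ commodities. We also show that the decision problem of Borgwardt and Patterson belongs to NP.
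\end{abstract}

\section{Introduction}

Wasserstein barycenters average probability measures by moving mass, and so they respect the geometry of the data \cite{ac}. They are defined through the distance
\[
W_2(P,P')=\min\big\{(\E\|X-X'\|^2)^{1/2} : X\sim P,\ X'\sim P'\big\}
\]
between probability measures on $\R^d$ with finite second moments. When a barycenter is used as a summary of point clouds or as a set of facility locations, one wants it to have few support points. This paper determines how closely the smallest possible number can be approximated in polynomial time.

\subsection{Discrete Barycenters}

Let $P_1,\dots,P_m$ be finitely supported probability measures on $\R^d$, and let $\lambda_1,\dots,\lambda_m$ be positive weights with sum $1$. All input data are rational. A \emph{barycenter} is a probability measure that minimizes
\[
\phi(P)=\sum_{i=1}^m\lambda_iW_2(P,P_i)^2 .
\]
We write $\phi^*$ for the minimum and $|P|$ for the number of support points of $P$.

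A \emph{tuple} $t=(x_1,\dots,x_m)$ consists of one support point of each $P_i$. Barycenters are obtained from a linear program that assigns masses to tuples, subject to the marginals $P_i$, and places the mass of $t$ at the mean $\bar t=\sum_i\lambda_ix_i$. Anderes, Borgwardt and Miller \cite{abm} showed that an optimal transport from a barycenter $P$ to $P_i$ never splits the mass of a support point of $P$. In particular, $|P|\ge\max_i|P_i|$. They also showed that an optimal vertex of the linear program gives a barycenter with
\begin{equation}\label{eq:lp}
|P|\le\sum_{i=1}^m|P_i|-m+1 .
\end{equation}
For fixed $m$, the program has polynomial size. Altschuler and Boix-Adser\`a compute an optimal vertex in polynomial time for arbitrary $m$ when $d$ is fixed \cite{ab1}, and prove that computing a barycenter is NP-hard when both $m$ and $d$ vary \cite{ab2}.

\subsection{Sparse Barycenters}

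We study the following optimization problem.

\medskip
\noindent\textbf{Minimum Support Barycenter Problem [MSB]}

\noindent\textbf{Input:} Finitely supported probability measures $P_1,\dots,P_m$ and weights $\lambda$.

\noindent\textbf{Output:} A barycenter $P$ for which $|P|$ is as small as possible.
\medskip

By the two bounds above, any optimal vertex is an $m$-approximation for MSB. Call an instance \emph{uniform} if all $\lambda_i$ equal $1/m$ and each $P_i$ gives mass $1/n$ to each of $n$ distinct points. The optimum of a uniform instance lies between $n$ and $mn-m+1$. It equals $n$ if $m=2$ or $d=1$. Emami and Pass \cite{ep} give an example with $m=n=3$ and $d=2$ in which it is larger.

The closest earlier work is that of Borgwardt and Patterson \cite{bp}, who proved that MSB is NP-hard for $m=3$ and $d=2$. Their reduction concerns the exact value $n$. As noted in \cite{ab2}, it does not conflict with the efficient computation of a barycenter with $O(n)$ points. It leaves open whether $2n$, or even $1.01n$, points can be reached efficiently when $n$ points suffice. We know of no later result that excludes such an algorithm.

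A different line of work keeps a prescribed bound on the support size and approximates the cost \cite{yd,cmsd}. In fixed dimension, Cheng, Mo, Song and Ding \cite{cmsd} achieve the ratio $3+\varepsilon$. Here we keep the cost optimal, or nearly so, and approximate the support size.

\subsection{Outline of the Paper}

Section~\ref{sec:results} states the results and derives the hardness claims from three reductions. Section~\ref{sec:construction} carries out the two combinatorial reductions and constructs the measures for the third. Section~\ref{sec:bary} analyzes the barycenters of these measures. Section~\ref{sec:np} treats containment in NP and a limit on further improvement, and Section~\ref{sec:open} lists open questions.

\section{Results and the Strategy of the Proof}\label{sec:results}

\subsection{Results}

Our main theorem says that the two ends of the range from $n$ to $mn-m+1$ are hard to tell apart.

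\begin{theorem}\label{thm:main}
Fix integers $m\ge3$ and $d\ge2$ and constants $\beta,\gamma>0$. Given a uniform instance with $m$ measures on $n$ points each in $\Z^d$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[YES:] Some barycenter has exactly $n$ support points.
\item[NO:] Every probability measure $P$ with $\phi(P)\le(1+n^{-\beta})\phi^*$ satisfies
\[
|P|>mn-\frac{n}{(\log n)^{\gamma}} .
\]
\end{description}
This holds even if all coordinates are bounded by a polynomial in $n$.
\end{theorem}

In the NO case, $P$ may have arbitrary locations and masses, and its transport may split mass. For the setting of \cite{bp}, three measures in the plane, the theorem shows that it is hard to find a barycenter with $2.99n$ points when one with $n$ points exists. Together with \eqref{eq:lp}, it determines the approximation threshold.

\begin{corollary}\label{cor:fixed}
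Fix $m\ge3$, $d\ge2$ and any positive rational weights $\lambda$. MSB can be approximated within the factor $m$ in polynomial time. For every $\varepsilon>0$, approximating it within $m-\varepsilon$ is NP-hard.
\end{corollary}

\begin{corollary}\label{cor:growing}
If $m$ is part of the input, then for every $\gamma>0$ it is NP-hard to approximate MSB within $(\log n)^\gamma$, even on uniform instances in the plane.
\end{corollary}

Borgwardt and Patterson phrase their hardness result through a decision problem. A \emph{combination measure} is given by masses on tuples with marginals $P_1,\dots,P_m$. The mass of $t$ is placed at $\bar t$ and costs $\sum_i\lambda_i\|\bar t-x_i\|^2$ per unit.

\medskip
\noindent\textbf{Sparse Combination Measure Problem [SCMP]}

\noindent\textbf{Input:} An instance of MSB, an integer $N\le\sum_i|P_i|-m+1$, and a rational $\Phi$.

\noindent\textbf{Decide:} Is there a combination measure with at most $N$ support points and cost at most $\Phi$?
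\medskip

They ask whether SCMP is in NP, and whether it stays hard when arbitrary measures are admitted. Both answers are positive. Membership in NP only needs a standard argument about vertices of polytopes.

\begin{theorem}\label{thm:np}
SCMP is in NP, and so is the variant that asks for any measure $P$ with $|P|\le N$ and $\phi(P)\le\Phi$. Both are NP-complete for all fixed $m\ge3$ and $d\ge2$.
\end{theorem}

\subsection{Strategy of the Proof}\label{sec:strategy}

We pass from Label Cover to linear systems, from linear systems to multicommodity flows, and from flows to barycenters. At each stage, YES instances have an integral solution, while in NO instances every solution is fractional almost everywhere on a designated part.

\medskip
\noindent\textbf{Label Cover [LC]}

\noindent\textbf{Input:} A bipartite multigraph, an alphabet $\Sigma$, and a partial map $\pi_e$ from $\Sigma$ to $\Sigma$ for each edge $e=(v,v')$.

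\noindent\textbf{Output:} The largest fraction $\val(I)$ of edges that can be satisfied by one labeling of the vertices. An edge is satisfied if $\pi_e$ maps the label of $v$ to the label of $v'$.
\medskip

We use the following theorem of Dinur and Steurer \cite[Corollary 1.4]{ds}, which builds on \cite{mr}: for every constant $\gamma'>0$, it is NP-hard to distinguish $\val(I)=1$ from $\val(I)\le(\log|I|)^{-\gamma'}$. Here $|I|$ is the size of the instance, and $|\Sigma|\le|I|$.

A \emph{grouped system} is a set of equations, each stating that a sum of distinct variables equals $1$. Every variable occurs in some equation. A nonempty family of the equations, each with exactly $m$ variables $z_0,\dots,z_{m-1}$, is designated as the family of \emph{groups}. An \emph{$\eta$-solution} is a nonnegative vector that violates each equation by at most $\eta$. A \emph{solution} is a $0$-solution.

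\begin{lemma}[From Label Cover to Systems]\label{lem:system}
Given an LC instance $I$ and integers $m\ge3$ and $k\ge2$, one can construct, in time polynomial in $|I|$, $m$ and $k$, a grouped system that has a solution and satisfies the following.
\begin{enumerate}
\item[(a)] If $\val(I)=1$, there is a $0/1$ solution.
\item[(b)] If $\val(I)\le1/k$, then in every $\frac1{40mk}$-solution, all but a fraction $24m^2/k$ of the groups have $z_0,\dots,z_{m-1}\ge\frac1{5m}$.
\end{enumerate}
\end{lemma}

A \emph{network} is a directed plane graph in which each arc $a$ has a nonempty set $B(a)\subseteq\{1,\dots,m-1\}$ of permitted \emph{commodities}, and each node is of one of the following kinds.
\begin{itemize}
\item A \emph{source} or \emph{sink} of commodity $r$ has a single arc, outgoing or incoming respectively. This arc permits only $r$.
\item A \emph{junction} has degree two or three, with at least one incoming and one outgoing arc.
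\item A \emph{crossing} has degree four. Two opposite arcs, one incoming and one outgoing, permit only $r$. The other two, one incoming and one outgoing, permit only some $r'\ne r$.
\end{itemize}
In a \emph{grid network}, the nodes are distinct points of $\Z^2$ and the arcs are distinct segments of length one.

A \emph{flow} consists of numbers $f_r(a)\ge0$ for $1\le r\le m-1$ such that $f_r(a)=0$ for $r\notin B(a)$ and
\[
f_0(a):=1-\sum_{r=1}^{m-1}f_r(a)\ge0 .
\]
In addition, the net outflow of commodity $r$ must be $1$ at its sources, $-1$ at its sinks, and $0$ at all other nodes. In an \emph{$\eta$-flow}, each net outflow may differ from the required value by at most $\eta$.

\begin{lemma}[From Systems to Flows]\label{lem:network}
Given a grouped system with $m\ge3$, one can construct in polynomial time a grid network with one marked arc for each group, and a polynomially bounded integer $C$, such that the following hold.
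\begin{enumerate}
\item[(a)] If the system has a solution, the network has a flow. If the system has a $0/1$ solution, the network has an integral flow.
\item[(b)] For every $\eta$-flow $f$ there is a $C\eta$-solution such that each group and its marked arc $a$ satisfy $|f_r(a)-z_r|\le C\eta$ for $r=0,\dots,m-1$.
\end{enumerate}
\end{lemma}

The third reduction is the main new ingredient.

\begin{theorem}[From Flows to Barycenters]\label{thm:geo}
Fix $\beta>0$ and $d\ge2$. Let $G$ be a grid network that has a flow and a nonempty set of marked arcs, and let $k,K\ge2$ be integers. In time polynomial in the size of $G$, $m$, $k$ and $K$, one can construct a uniform instance with $m$ measures on $n$ points each in $\Z^2\subseteq\R^d$, with coordinates bounded by a polynomial in $n$, such that the following hold.
\begin{enumerate}
\item[(a)] If $G$ has an integral flow, some barycenter has exactly $n$ support points.
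\item[(b)] Suppose that in every $\frac1K$-flow, all but a fraction $\varepsilon$ of the marked arcs $a$ have $f_0(a),\dots,f_{m-1}(a)\ge\frac1{6m}$. Then every $P$ with $\phi(P)\le(1+n^{-\beta})\phi^*$ satisfies $|P|\ge(1-\varepsilon-4/k)\,mn$.
\end{enumerate}
\end{theorem}

To see the idea, take $m=3$ and an arc that permits both commodities. We interleave points of the three measures along the arc and number the points of each measure consecutively. Away from the ends of the arc, a barycenter can only use tuples with indices
\[
\dots,\ (s,s,s),\ (s+1,s,s),\ (s+1,s+1,s),\ (s+1,s+1,s+1),\ \dots
\]
Each point lies in three consecutive tuples. Their masses therefore repeat with period three, say as $f_0/n$, $f_1/n$, $f_2/n$. Counting points around a node shows that $f_1$ and $f_2$ are conserved there. An integral flow uses one tuple per period, and a flow with $f_0,f_1,f_2>0$ uses three. We put almost all points on the marked arcs. The points must be positioned so that all flows have exactly the same transport cost and nothing else is cheaper.

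Several ingredients have precedents. Chains of points with two alternating states, laid along a rectilinear drawing, are used in \cite{sw} and \cite{bp}; our chains have up to $m$ states. Label Cover was applied to sparse solutions of linear systems in \cite{abss}. The encoding of logical and linear constraints by two commodities with shared capacities goes back to \cite{eis,itai}; see \cite{dkz} for a version with errors, and \cite{do} for a related universality theorem on transportation polytopes.

The hardness results follow by composing the three reductions.

\begin{proof}[of Theorem \ref{thm:main}]
Apply Lemma~\ref{lem:system}, Lemma~\ref{lem:network}, and then Theorem~\ref{thm:geo} with $K=40mkC$. If $\val(I)=1$, there is a barycenter with $n$ points. If $\val(I)\le1/k$, the hypothesis of Theorem~\ref{thm:geo}(b) holds with $\varepsilon=24m^2/k$, because $\frac1{5m}-\frac1{40mk}\ge\frac1{6m}$. Every $P$ with $\phi(P)\le(1+n^{-\beta})\phi^*$ then satisfies
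\begin{equation}\label{eq:gap}
|P|\ge\Big(1-\frac{25m^2}{k}\Big)mn .
\end{equation}
We may assume that $\gamma$ is an integer and that $|I|$ is large. Take $\gamma'=\gamma+1$ and $k=\lfloor\log|I|\rfloor^{\gamma+1}$. The reduction runs in polynomial time, so $\log n=O(\log|I|)$, and hence $25m^3/k<(\log n)^{-\gamma}$. \qed
\end{proof}

\begin{proof}[of Corollaries \ref{cor:fixed} and \ref{cor:growing}]
The upper bound in Corollary~\ref{cor:fixed} is \eqref{eq:lp}. For equal weights, the lower bound follows from Theorem~\ref{thm:main}. For other weights, replace each support point $x$ of $P_i$ by $x/(m\lambda_i)$. For $X_i\sim P_i$ and any $Y$ coupled with them,
\[
\sum_i\lambda_i\,\E\Big\|Y-\frac{X_i}{m\lambda_i}\Big\|^2-\frac1m\sum_i\E\|Y-X_i\|^2
\]
depends only on the input. So the two instances have the same barycenters.

For Corollary~\ref{cor:growing}, let $\gamma$ be an integer and take $m=\lfloor\log|I|\rfloor^{\gamma+1}$, $k=50m^2$ and $\gamma'=2\gamma+3$. All three reductions are polynomial in $m$. By \eqref{eq:gap}, the gap is at least $m/2$, which exceeds $(\log n)^\gamma$ for large $|I|$. \qed
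\end{proof}

\section{The Network and Its Measures}\label{sec:construction}

We first prove Lemmas~\ref{lem:system} and~\ref{lem:network}. We then describe how a grid network is turned into measures.

\subsection{Construction of the Grouped System}

\begin{proof}[of Lemma \ref{lem:system}]
To make sure that the system has a solution, we first enlarge $I$. Add $k$ new labels, identified with $\Z/k\Z$, and replace each edge $e$ by $k$ parallel edges. The $j$th of these acts as $\pi_e$ on the old labels and as addition of $j$ on the new ones. A value of $1$ is preserved, and a value of at most $1/k$ becomes at most $2/k$. From now on, the edges and $\Sigma$ are those of the enlarged instance.

Let $q$ be the least prime with $q\ge\max\{|\Sigma|,m\}$, and regard the labels as distinct residues modulo $q$. We use the $q^2$ hash functions
\[
h(\alpha)=\big((h_1\alpha+h_2)\bmod q\big)\bmod m,\qquad 0\le h_1,h_2<q,
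\]
as in \cite{cw}. For random $h$, the values $h(\alpha)$ are pairwise independent. Each equals a given $r\in\{0,\dots,m-1\}$ with the same probability $\rho_r\ge\lfloor q/m\rfloor/q\ge\frac1{2m}$.

The system has variables $y_{v,\alpha}$ and $z_{e,h,r}$. With $e=(v,v')$, its equations are
\begin{align}
\sum_{\alpha}y_{v,\alpha}&=1&&\text{for all vertices $v$ on both sides},\label{eq:s1}\\
\sum_{\alpha\in\pi_e^{-1}(\alpha')}y_{v,\alpha}+\sum_{\alpha\ne\alpha'}y_{v',\alpha}&=1&&\text{for all $e,\alpha'$},\label{eq:s2}\\
z_{e,h,r}+\sum_{\alpha:\,h(\alpha)\ne r}y_{v',\alpha}&=1&&\text{for all $e,h,r$},\label{eq:s3}\\
z_{e,h,0}+\dots+z_{e,h,m-1}&=1&&\text{for all $e,h$}.\label{eq:s4}
\end{align}
The groups are the equations \eqref{eq:s4}. We get a solution by making every $y_v$ uniform on the new labels and defining $z$ by \eqref{eq:s3}. In the same way, a labeling that satisfies all edges gives a $0/1$ solution. This proves (a).

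For (b), take an $\eta$-solution with $\eta=\frac1{40mk}$ and normalize each $y_v$ to a probability vector $\mu_v$. By \eqref{eq:s1}, $\|\mu_v-y_v\|_1\le\eta$. Then \eqref{eq:s2} and \eqref{eq:s3} give
\[
|\mu_v(\pi_e^{-1}(\alpha'))-\mu_{v'}(\alpha')|\le3\eta,\qquad
|z_{e,h,r}-\mu_{v'}(h^{-1}(r))|\le2\eta .
\]
Label the vertices independently according to the $\mu_v$. The edge $e$ is satisfied with probability
\[
\sum_{\alpha'}\mu_{v'}(\alpha')\,\mu_v(\pi_e^{-1}(\alpha'))\ge\|\mu_{v'}\|_2^2-3\eta .
\]
Hence the average of $\|\mu_{v'}\|_2^2$ over all edges is at most $2/k+3\eta\le3/k$.

For fixed $e$ and random $h$, the quantity $\mu_{v'}(h^{-1}(r))$ has mean $\rho_r$ and variance at most $\rho_r\|\mu_{v'}\|_2^2$. By Chebyshev's inequality, it is smaller than $\frac1{4m}$ with probability at most $4\|\mu_{v'}\|_2^2/\rho_r\le8m\|\mu_{v'}\|_2^2$. Sum over $r$ and average over $e$. For all but a fraction $24m^2/k$ of the pairs $(e,h)$, every $z_{e,h,r}$ is at least $\frac1{4m}-2\eta\ge\frac1{5m}$. \qed
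\end{proof}

\subsection{Construction of the Network}

The network consists of \emph{lanes}. These are directed paths that run from left to right, each belonging to one commodity. At the far left and the far right, the lanes are stacked in the same vertical order. We use two building blocks.

A \emph{bundle} consists of $g$ consecutive lanes of one commodity and has a \emph{load}, which is $1$ or $g-1$. For load $1$, its left end is a source followed by a binary tree of junctions that feeds the $g$ lanes. For load $g-1$, its left end has $g-1$ sources. The $j$th source is followed by a junction that splits toward lanes $j$ and $j+1$, and arcs heading for the same lane merge at a junction. The right end of a bundle is the mirror image of its left end, with sinks in place of sources. All arcs in the ends permit only the commodity of the bundle.

Any amounts $\psi_1,\dots,\psi_g\in[0,1]$ that sum to the load can be routed through the ends to the respective lanes, and the routing is integral if the amounts are. This is clear for load $1$. For load $g-1$, source $j$ sends $\sum_{l\le j}(1-\psi_l)\in[0,1]$ to lane $j+1$ and the rest to lane $j$.

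A \emph{station} makes a chosen set of lanes, of pairwise different commodities, share one arc; see Figure~\ref{fig:station}. Each station has its own vertical strip of the plane. Within the strip, we reorder the lanes as follows. First come all lanes that lie above a chosen lane of their own commodity, then the chosen lanes, and then all others, with the old order kept inside each class. This preserves the order within every commodity. It can therefore be achieved by swaps of adjacent lanes of different commodities, and each swap is a crossing. The chosen lanes now merge through a binary tree of junctions into one arc and split again, and the swaps are undone. Each arc permits exactly the commodities of the lanes that use it.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=0.85,yscale=0.55,thick]
\draw[blue,->] (0,3) node[left]{$[y]_1$}--(2,3)--(3,2)--(3.5,2)--(4,1.5)--(5,1.5)--(5.5,2)--(6,2)--(7,3)--(9,3);
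\draw[blue,->] (0,2) node[left]{$[1-y]_1$}--(1,2)--(3,0)--(6,0)--(8,2)--(9,2);
\draw[red,dashed,->] (0,1) node[left]{$[y]_2$}--(1,1)--(3,3)--(6,3)--(8,1)--(9,1);
\draw[red,dashed,->] (0,0) node[left]{$[1-y]_2$}--(2,0)--(3,1)--(3.5,1)--(4,1.5)--(5,1.5)--(5.5,1)--(6,1)--(7,0)--(9,0);
\draw[line width=2.2pt] (4,1.5)--(5,1.5);
\end{tikzpicture}
\caption{A station for the top and bottom lanes. Only lanes of different commodities meet.}\label{fig:station}
\end{figure}

\begin{proof}[of Lemma \ref{lem:network}]
Each lane gets a label $y$ or $1-y$, where $y$ is a variable of the system. We create the following bundles and stations.
\begin{enumerate}
\item For each variable $y$ and each commodity $r$, a bundle of load $1$ with two lanes $[y]_r$ and $[1-y]_r$, labeled $y$ and $1-y$.
\item For each equation $y_1+\dots+y_g=1$, two further bundles of commodity $2$. One has load $1$ and labels $y_1,\dots,y_g$. The other has load $g-1$ and labels $1-y_1,\dots,1-y_g$, and is omitted if $g=1$.
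\item For each lane of a commodity $r\ge2$, with label $\psi$, a station for this lane and $[1-\psi]_1$.
\item For each group $z_0,\dots,z_{m-1}$, a station for the lanes $[z_1]_1,\dots,[z_{m-1}]_{m-1}$.
\end{enumerate}
Subdivide the arcs so that the graph is simple. By a theorem of Tamassia \cite{tam}, a connected simple plane graph of maximum degree four can be drawn in polynomial time on a grid of polynomial size, with edges as noncrossing paths along grid lines and with the cyclic order at each vertex preserved. Apply this to each component, put the components side by side, and subdivide the edges at all grid points. The result is a grid network. For each group, mark one unit arc of the shared arc of its station.

Given a solution, send along each lane the value of its label. The labels in a bundle sum to its load, and the labels in a station sum to at most $1$. This proves (a).

For (b), let $f$ be an $\eta$-flow, let $V$ be the number of nodes, and put $\omega=V\eta$. The \emph{amount} on a lane is the flow of its commodity on its first arc. At an inner node of a lane, only the two arcs of that lane permit its commodity. So the flow of this commodity anywhere on the lane is within $\omega$ of the amount. Adding the conservation constraints over the left end of a bundle shows that its amounts sum to its load, up to an error $\omega$.

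Give each variable $y$ the amount on $[y]_1$ as its value. Then each lane of commodity $1$ has an amount within $\omega$ of its label. By the stations in item 3, every other lane, with label $\psi$, has amount at most $\psi+3\omega$. The bundles in item 2 now give
\[
1-\omega\le\sum_jy_j+3g\omega,\qquad g-1-\omega\le\sum_j(1-y_j)+3g\omega .
\]
The second inequality is trivial for $g=1$. Thus the equation is violated by at most $(3g+1)\omega$.

In the same way, the bundles in item 1 show that the amount on $[y]_r$ is within $4\omega$ of $y$. On a marked arc we obtain $|f_r(a)-z_r|\le5\omega$ for $r\ge1$. The equation of the group then gives $|f_0(a)-z_0|\le5(m-1)\omega+(3m+1)\omega\le8m\omega$. So we can take $C=8g_{\max}V$, where $g_{\max}\ge m$ is the largest number of variables in an equation. \qed
\end{proof}

\subsection{Input for the Barycenter Problem}\label{sec:input}

We call $i$ the \emph{color} of the points of $P_i$, and we write
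\[
c(x_1,\dots,x_m)=\sum_{i<j}\|x_i-x_j\|^2 .
\]
The next lemma places points on one arc, together with dual variables $u_i$, which we call \emph{potentials}. The potentials vanish at both ends of the arc. This is what allows arcs to be joined into an arbitrary grid network.

\begin{lemma}[Points on an Arc]\label{lem:arc}
Let $B\subseteq\{1,\dots,m-1\}$, let $L\ge16m^2$ be an integer, and put $Q_L=4m^3L$. In time polynomial in $L$, one can compute for each color $i$ numbers
\[
0=\xi_i(0)<\xi_i(1)<\dots<\xi_i(L+1)=1
\]
in $Q_L^{-1}\Z$ and numbers $u_i(0),\dots,u_i(L+1)$ in $Q_L^{-2}\Z$ with the following properties.
\begin{enumerate}
\item[(a)] $u_i(0)=u_i(L+1)=0$, and $|u_i(s)|\le\frac1{2m}$ for all $s$.
\item[(b)] For all indices $s_1,\dots,s_m$,
\[
c\big(\xi_1(s_1),\dots,\xi_m(s_m)\big)\ge\sum_iu_i(s_i).
\]
Equality holds if and only if there are $s$ and $r\in B\cup\{0\}$ with $s_i=s+1$ for $i\le r$ and $s_i=s$ for $i>r$.
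\end{enumerate}
\end{lemma}

\begin{proof}
We work on the interval $[0,L]$. At the end, we divide positions by $L$ and potentials by $L^2$. Consecutive elements $r<r'$ of $B\cup\{0,m\}$ define a \emph{block} $\{r+1,\dots,r'\}$ of colors. For $i$ in this block, put $b_i=\frac{r+r'}{2m}\in(0,1)$. Colors in the same block will get the same positions.

\smallskip\noindent\emph{The inequality.}
Take any strictly increasing positions with $\xi_i(0)=0$ and $\xi_i(L+1)=L$. A \emph{step} of color $i$ is a pair $\sigma=(i,s)$ with $1\le s\le L+1$. It has length $\ell_\sigma=\xi_i(s)-\xi_i(s-1)$ and time $\theta_\sigma=s+b_i$. Define
\begin{equation}\label{eq:u}
u_i(s)=(m-1)\xi_i(s)^2-\sum_{\substack{\sigma=(i,s')\\ s'\le s}}\ \sum_{\substack{\tau\text{ of color}\\ \ne i}}\big(1+\sgn(\theta_\sigma-\theta_\tau)\big)\ell_\sigma\ell_\tau .
\end{equation}
Given $s_1,\dots,s_m$, let $x_i=\xi_i(s_i)$, and let $S$ be the set of steps $(i,s)$ with $s\le s_i$. We have $c(x_1,\dots,x_m)=(m-1)\sum_ix_i^2-\sum_{i\ne j}x_ix_j$. In $\sum_iu_i(s_i)$, the signs cancel over pairs with $\sigma,\tau\in S$. Therefore
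\[
c(x_1,\dots,x_m)-\sum_iu_i(s_i)=\sum_{\substack{\sigma\in S,\ \tau\notin S\\ \text{different colors}}}\big(1+\sgn(\theta_\sigma-\theta_\tau)\big)\ell_\sigma\ell_\tau\ge0 .
\]
Equality holds exactly when every step in $S$ is strictly earlier than every step outside $S$; for two steps of the same color this is automatic. This is the condition in (b).

\smallskip\noindent\emph{The values at the ends.}
Clearly $u_i(0)=0$. By \eqref{eq:u},
\[
u_i(L+1)=\sum_{j=1}^mD_{ij},\qquad
D_{ij}=\sum_{\sigma\text{ of color }i}\ \sum_{\tau\text{ of color }j}\sgn(\theta_\tau-\theta_\sigma)\,\ell_\sigma\ell_\tau .
\]
The matrix $D$ is antisymmetric and vanishes within blocks. For $b_i<b_j$,
\begin{equation}\label{eq:D}
D_{ij}=L^2-2\sum_{s=1}^{L+1}\big(\xi_i(s)-\xi_i(s-1)\big)\,\xi_j(s-1).
\end{equation}
Begin with $\xi_i(s)=s-1+b_i$ for $1\le s\le L$. The sum in \eqref{eq:D} is then
\[
\tfrac12(L-1)(L-2)+(L-1)b_j+(1-b_i)(L-1+b_j),
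\]
which gives $D_{ij}=L(1+2b_i-2b_j)-2b_i(1-b_j)$. Since $b_i<b_j$, we have $0\le2b_i(1-b_j)\le\frac12$. So for all $i$ and $j$, the entry $D_{ij}$ is within $\frac12$ of
\[
L\big(\sgn(b_j-b_i)+2b_i-2b_j\big).
\]
These expressions sum to zero over $j$, because $\sum_j\sgn(b_j-b_i)=m-2mb_i$ and $\sum_jb_j=m/2$. Hence $\Delta_i:=\sum_jD_{ij}$ satisfies $|\Delta_i|\le m/2$. The $\Delta_i$ are constant on blocks, lie in $\frac1{2m^2}\Z$, and sum to zero by antisymmetry.

We remove these errors by moving one point of each color. If $i$ lies in the $\nu$th block, add $\delta_i=-\Delta_i/(2m)$ to $\xi_i(\nu+1)$. As $|\delta_i|\le\frac14$ and both adjacent steps had length $1$, the positions remain increasing. Let $j$ lie in block $\nu'>\nu$. In the sum in \eqref{eq:D}, the coefficient of $\xi_i(\nu+1)$ is $\xi_j(\nu)-\xi_j(\nu+1)=-1$, and the coefficient of $\xi_j(\nu'+1)$ is $\xi_i(\nu'+2)-\xi_i(\nu'+1)=1$. Neither coefficient involves a moved point. So $D_{ij}$ changes by exactly $2(\delta_i-\delta_j)$, and this formula extends to all pairs $i,j$. The new value of $u_i(L+1)$ is
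\[
\Delta_i+2m\delta_i-2\sum_j\delta_j=0 .
\]
All positions lie in $\frac1{4m^3}\Z$. Together with \eqref{eq:u}, this gives the stated denominators.

\smallskip\noindent\emph{The size of the potentials.}
For $\sigma=(i,s)$, formula \eqref{eq:u} gives
\[
u_i(s)-u_i(s-1)=\ell_\sigma\sum_{j\ne i}\big(\xi_i(s)+\xi_i(s-1)-2\chi_j\big),
\]
where $\chi_j$ is $\xi_j(s)$ if $b_j<b_i$, is $\xi_j(s-1)$ if $b_j>b_i$, and is their midpoint if $b_j=b_i$. All these positions lie in $[s-3,s+1]$, so each summand has absolute value at most $8$. Hence $|u_i(s)|\le8mL$. After rescaling, the bound is $8m/L\le\frac1{2m}$. \qed
\end{proof}

Now let $G$ be a grid network with an even integer $L_a\ge16m^2$ for each arc $a$. For $a=(p,p')$, apply Lemma~\ref{lem:arc} with $B(a)$ and $L_a$. Place a point of color $i$ with potential $u_i(s)$ at $p+\xi_i(s)(p'-p)$, and call $s$ its \emph{index} on $a$. Points of the same color at a common node are identified, so each node holds one point of each color, with potential zero. Finally:
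\begin{itemize}
\item at each source of commodity $r$, delete the points of colors $1,\dots,r$;
\item at each sink of commodity $r$, delete the points of colors $r+1,\dots,m$.
\end{itemize}
Let $P_i$ be the uniform measure on the remaining points of color $i$, and let all weights be $1/m$. Fix a common multiple $Q$ of the numbers $4m^3L_a$. All coordinates lie in $Q^{-1}\Z$, and all potentials lie in $Q^{-2}\Z$.

\section{Barycenters of the Network Measures}\label{sec:bary}

For a tuple $t$, let $\slack(t)$ be $c(t)$ minus the potentials of its $m$ points. Call $t$ \emph{tight} if $\slack(t)=0$. For an arc $a$ and $r\in B(a)\cup\{0\}$, the \emph{chain tuple} $T_a(s,r)$ consists of the points of index $s+1$ in the colors $i\le r$ and the points of index $s$ in the colors $i>r$. A tuple is \emph{near} a node $p$ if each of its points lies at $p$, has index $1$ on an arc leaving $p$, or has index $L_a$ on an arc $a$ entering $p$.

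\begin{lemma}[Tight Tuples]\label{lem:tight}
Every tuple is tight or has slack at least $Q^{-2}$. Every chain tuple is tight. Every tight tuple is a chain tuple or is near a node.
\end{lemma}

\begin{proof}
All slacks lie in $Q^{-2}\Z$, so for the first claim it suffices to show that they are nonnegative. Tuples contained in one arc are covered by Lemma~\ref{lem:arc}(b). For any other tuple $t=(x_1,\dots,x_m)$, choose an arc through each $x_i$. Disjoint arcs have distance at least $1$. If two of the chosen arcs are disjoint, then $c(t)\ge1$, and $\slack(t)\ge\frac12$ by Lemma~\ref{lem:arc}(a).

Otherwise the chosen arcs meet pairwise. The grid has no triangles, so they share a node $p$. This node has degree at least two and therefore holds all colors. For each arc $a$ at $p$, let $t^a$ arise from $t$ by replacing every point outside $a$ with the point of the same color at $p$. The potentials at $p$ vanish, so expanding the squares gives
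\begin{equation}\label{eq:star}
\slack(t)=\sum_{a\text{ at }p}\slack(t^a)-2\sum\langle x_i-p,\,x_j-p\rangle .
\end{equation}
The second sum runs over the pairs $i<j$ for which $x_i$ and $x_j$ differ from $p$ and lie on different arcs. Such arcs are perpendicular or opposite, so each inner product is at most zero. Thus $\slack(t)\ge0$.

If $t$ is tight, then every $t^a$ is tight and hence a chain tuple. Each $t^a$ has a point at $p$, since $t$ is not contained in $a$. A chain tuple with a point at $p$ is near $p$. Therefore $t$ is near $p$. \qed
\end{proof}

A \emph{plan} assigns weights $w(t)\ge0$ to the tuples so that every point is covered with total weight $1$. If a plan exists, all colors have the same number $n=\sum_tw(t)$ of points, and $w/n$ is a coupling of $P_1,\dots,P_m$. The next two lemmas translate between flows and plans.

\begin{lemma}[Flows Give Plans]\label{lem:complete}
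If $G$ has a flow $f$, there is a plan that uses only tight tuples. If $f$ is integral, so is the plan.
\end{lemma}

\begin{proof}
On each arc $a$, give weight $f_r(a)$ to $T_a(s,r)$ for $r\in B(a)$ and $0\le s\le L_a$. Give weight $f_0(a)$ to $T_a(s,0)$ for $1\le s\le L_a$. None of these tuples needs a deleted point. Each point in the interior of $a$ is covered with weight $\sum_{r=0}^{m-1}f_r(a)=1$. At a node $p$, color $i$ is covered with weight
\begin{equation}\label{eq:cover}
\sum_{a\text{ leaving }p}\ \sum_{1\le r<i}f_r(a)+\sum_{a\text{ entering }p}\ \sum_{r\ge i}f_r(a).
\end{equation}
At a source or sink, this equals $1$ for each remaining color. At any other node, conservation shows that \eqref{eq:cover} equals the total flow $F$ through $p$, for every $i$. If $F\le1$, give weight $1-F$ to the tight tuple $(p,\dots,p)$. This covers all junctions, since a junction has only one incoming or only one outgoing arc.

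It remains to treat a crossing with $\zeta:=F-1>0$. Let $r<r'$ be its commodities, let $a$ be the outgoing arc of commodity $r$, and let $a'$ be the incoming arc of commodity $r'$. Then
\[
\zeta=f_r(a)+f_{r'}(a')-1\le\min\{f_r(a),f_{r'}(a')\}.
\]
Subtract $\zeta$ from the weights of $T_a(0,r)$ and $T_{a'}(L_{a'},r')$. Give weight $\zeta$ to the tuple that has index $1$ on $a$ in the colors $i\le r$, lies at $p$ in the colors $r<i\le r'$, and has index $L_{a'}$ on $a'$ in the colors $i>r'$. This tuple is tight by \eqref{eq:star}, because $a$ and $a'$ are perpendicular. The exchange lowers the coverage of each point at $p$ from $F$ to $1$ and changes no other coverage. Exchanges at different nodes involve different tuples, and all steps preserve integrality. \qed
\end{proof}

\begin{lemma}[Plans Give Flows]\label{lem:sound}
Let $w$ be a plan and let $G'$ be a union of connected components of $G$. Suppose that the non-tight tuples with a point on $G'$ have total weight at most $\eta$. Then there is an $\eta$-flow $f$ on $G'$ such that
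\[
|w(T_a(s,r))-f_r(a)|\le mL_a\eta
\]
for all arcs $a$ of $G'$, all $r\in B(a)\cup\{0\}$, and $2\le s\le L_a-1$.
\end{lemma}

\begin{proof}
Fix $a$. Write $w_{s,r}=w(T_a(s,r))$ for $r\in B(a)\cup\{0\}$, and $w_{s,r}=0$ for the other $r$. By Lemma~\ref{lem:tight}, a tight tuple through a point of index $s$ with $2\le s\le L_a-1$ is a chain tuple of $a$. The covering condition for color $i$ therefore gives
\begin{equation}\label{eq:period}
1-\eta\le\sum_{r=0}^{i-1}w_{s,r}+\sum_{r=i}^{m-1}w_{s-1,r}\le1 .
\end{equation}
Define $f_r(a)=w_{L_a/2,\,r}$ for $r\ge1$. The case $i=m$ shows that $f_0(a)\ge0$. For $r\ge1$, comparing $i=r$ with $i=r+1$ gives $|w_{s,r}-w_{s-1,r}|\le\eta$, and so $|w_{s,r}-f_r(a)|\le L_a\eta$. Using $i=m$ again, we get $|w_{s,0}-f_0(a)|\le\eta+(m-1)L_a\eta\le mL_a\eta$.

To check conservation, define the \emph{cell} of a node $p$. It consists of the points of index at most $L_a/2$ on arcs $a$ leaving $p$ and the points of index greater than $L_a/2$ on arcs $a$ entering $p$. Let $n_i(p)$ be the number of points of color $i$ in the cell. By construction, $n_{r+1}(p)-n_r(p)$ is $1$ at a source of commodity $r$, is $-1$ at a sink of commodity $r$, and is $0$ otherwise. Since $w$ is a plan,
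\[
n_{r+1}(p)-n_r(p)=\sum_{t=(x_1,\dots,x_m)}w(t)\big(\mathbf 1[x_{r+1}\text{ in the cell}]-\mathbf 1[x_r\text{ in the cell}]\big).
\]
By Lemma~\ref{lem:tight}, the only tight tuples that contribute are the $T_a(L_a/2,r)$ for arcs $a$ at $p$ with $r\in B(a)$. They contribute $f_r(a)$ if $a$ leaves $p$, and $-f_r(a)$ if $a$ enters $p$. The non-tight tuples contribute at most $\eta$ in absolute value. So $f$ is an $\eta$-flow. \qed
\end{proof}

Next, we relate plans to arbitrary measures. We use the standard coupling argument behind the multi-marginal form of the barycenter problem \cite{ac}.

\begin{lemma}[Excess Cost]\label{lem:excess}
Suppose that $G$ has a flow. Then $\phi^*\le1$, and each plan $w$ on tight tuples gives a barycenter, namely the measure that places mass $w(t)/n$ at $\bar t$ for each $t$. Moreover, for every $P$ there are a plan $w$ and jointly distributed $Y\sim P$ and $X\sim w/n$ with
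\begin{equation}\label{eq:excess}
\phi(P)-\phi^*=\E\|Y-\bar X\|^2+\frac1{m^2n}\sum_tw(t)\slack(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be the sum of the potentials of all points. Every plan satisfies $\sum_tw(t)c(t)=U+\sum_tw(t)\slack(t)$. Also, for every $y\in\R^d$ and every tuple $t$,
\[
\frac1m\sum_i\|y-x_i\|^2=\|y-\bar t\|^2+\frac{c(t)}{m^2}.
\]
Given $P$, draw $Y\sim P$. Conditionally on $Y$, draw each $X_i$ according to an optimal coupling of $P$ and $P_i$. Let $w/n$ be the law of $X=(X_1,\dots,X_m)$. Taking expectations gives \eqref{eq:excess} with $U/(m^2n)$ in place of $\phi^*$. In particular, $\phi^*\ge U/(m^2n)$.

Conversely, let $w$ be a plan on tight tuples, which exists by Lemma~\ref{lem:complete}, and let $X\sim w/n$. The couplings $(\bar X,X_i)$ show that the law of $\bar X$ has cost at most $U/(m^2n)$. So this law is a barycenter and $\phi^*=U/(m^2n)$. Finally, $U\le n/2$ by Lemma~\ref{lem:arc}(a). \qed
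\end{proof}

It remains to choose the numbers $L_a$ and to count support points.

\begin{proof}[of Theorem \ref{thm:geo}]
Decreasing $\beta$ only strengthens the claim, so assume that $1/\beta$ is an integer. Let $G$ have $V$ nodes, $A$ arcs and $H$ marked arcs. Use $L_a=L_0$ on unmarked arcs and $L_a=L_1$ on marked arcs, where
\[
L_0=16m^2,\qquad L_1=kL_0(V+A),\qquad Q=4m^3L_1 .
\]
By Lemma~\ref{lem:complete}, every color has the same number $n_0$ of points on $G$, and
\[
n_0\le V+AL_0+HL_1\le(1+1/k)HL_1 .
\]
Put
\[
\eta=\min\Big\{\frac1K,\ \frac1{24m^2L_1}\Big\},\qquad M=\big(32m^3Q^2n_0k/\eta\big)^{1/\beta}.
\]
Our instance is that of Section~\ref{sec:input} for the network made of $M$ disjoint copies of $G$, with all components placed side by side. It is uniform with $n=Mn_0$, and it can be computed within the stated time. Multiplying all coordinates by $Q$ makes them polynomially bounded integers and affects neither (a) nor (b). We therefore argue without this scaling.

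\smallskip\noindent\emph{Part (a).}
An integral flow gives an integral plan on tight tuples, and such a plan uses exactly $n$ tuples. By Lemma~\ref{lem:excess}, there is a barycenter with at most $n$ support points. No barycenter has fewer.

\smallskip\noindent\emph{Part (b).}
Let $\phi(P)\le(1+n^{-\beta})\phi^*$, and take $w$, $X$ and $Y$ from Lemma~\ref{lem:excess}. Since $\phi^*\le1$, both terms on the right of \eqref{eq:excess} are at most $M^{-\beta}$.

By Lemma~\ref{lem:tight}, the non-tight tuples have total weight at most $m^2Q^2nM^{-\beta}$. Let the \emph{defect} of a copy of $G$ be the weight of the non-tight tuples that have a point on it. A tuple meets at most $m$ copies, so the defects sum to at most $m^3Q^2nM^{-\beta}\le M\eta/k$. Hence at least $(1-1/k)M$ copies have defect at most $\eta$.

On each such copy, Lemma~\ref{lem:sound} gives a $\frac1K$-flow. By hypothesis, at least $(1-\varepsilon)H$ marked arcs $a$ of the copy have $f_r(a)\ge\frac1{6m}$ for all $r$. These arcs permit all commodities, and
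\[
w(T_a(s,r))\ge\frac1{6m}-mL_1\eta\ge\frac1{8m}\qquad(0\le r\le m-1,\ 2\le s\le L_1-1).
\]
Call these chain tuples \emph{heavy}. Since $L_1-2\ge(1-1/k)L_1$ and $MHL_1\ge(1-1/k)n$, the number of heavy tuples is at least
\[
(1-1/k)M\cdot(1-\varepsilon)H\cdot m(L_1-2)\ge(1-\varepsilon-3/k)\,mn .
\]

The mean of a heavy tuple lies in the interior of its arc, and the means advance strictly along the arc as $(s,r)$ increases lexicographically. So the heavy tuples have distinct means, all in $\frac1{mQ}\Z^2$. The open balls of radius $\frac1{2mQ}$ around these means are disjoint. If the ball around $\bar t$ contains no support point of $P$, the event $X=t$ contributes at least
\[
\frac1{8mn}\cdot\frac1{4m^2Q^2}
\]
to $\E\|Y-\bar X\|^2$. This can happen for at most $32m^3Q^2nM^{-\beta}\le n/k$ heavy tuples. Each of the other balls contains a support point, and so $|P|\ge(1-\varepsilon-4/k)\,mn$. \qed
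\end{proof}

\section{Containment in NP and Limits of the Gap}\label{sec:np}

\subsection{Containment in NP}

Borgwardt and Patterson observe that a particular solution of SCMP can have arbitrarily large encoding size. For membership in NP, it is enough that some solution is short.

\begin{proof}[of Theorem \ref{thm:np}]
Take a solution of SCMP. The nonnegative masses on its tuples that have marginals $P_1,\dots,P_m$ form a nonempty polytope. Its constraint matrix has $\sum_i|P_i|$ rows and entries in $\{0,1\}$. A vertex of minimum cost has at most $\sum_i|P_i|$ nonzero entries, each of polynomial encoding size by Cramer's rule. It creates no new support point and does not raise the cost, so it is a certificate.

For the variant, take a solution and fix its at most $N$ locations. The masses at these locations, together with the $m$ transports, range over a polytope of polynomial size. Its constraint matrix has entries in $\{0,\pm1\}$, and its description does not involve the locations. Pass to a vertex of minimum cost. Then move each location of positive mass to the $\lambda$-weighted centroid of the mass it is coupled with. Neither step raises the cost. The resulting locations, masses and transports are rational and of polynomial size, and they form a certificate.

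For fixed $m$, the value $\phi^*$ can be computed by linear programming. Theorem~\ref{thm:main}, with $N=n$ and $\Phi=\phi^*$, gives NP-hardness of both problems. \qed
\end{proof}

\subsection{Limits of the Gap}

The NO case of Theorem~\ref{thm:main} falls short of \eqref{eq:lp} by a term of lower order. Some such loss is necessary.

\begin{proposition}\label{prop:save}
Fix $m$, and let $0\le j<n$. If a uniform instance has a barycenter with $n$ support points, then a barycenter with at most $mn-(m-1)(j+1)$ support points can be found by solving at most $n^{mj}$ linear programs of polynomial size.
\end{proposition}

\begin{proof}
A barycenter with $n$ points does not split mass, so it comes from $n$ disjoint tuples of mass $1/n$. Try every family of $j$ disjoint tuples. Give each of them mass $1/n$, and complete the solution by an optimal vertex for the remaining $n-j$ points of each measure. By \eqref{eq:lp}, each candidate has at most $j+m(n-j)-m+1$ support points. The cheapest candidate is a barycenter. \qed
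\end{proof}

Consequently, the term $n/(\log n)^\gamma$ in Theorem~\ref{thm:main} cannot be replaced by a constant unless $\mathrm P=\mathrm{NP}$. It cannot be replaced by $n^{o(1)}$ unless every problem in NP can be solved in subexponential time.

\section{Further Open Questions}\label{sec:open}

Theorem~\ref{thm:main} and Proposition~\ref{prop:save} leave open how many points an efficient algorithm can save, compared with \eqref{eq:lp}, when a barycenter with $n$ points exists. Our reduction is polynomial in $k$, so stronger hardness results for Label Cover would carry over through \eqref{eq:gap}. Polynomially small soundness would rule out a saving of $n^{1-\varepsilon}$ points for some $\varepsilon>0$.

Our hardness result tolerates a relative error of $n^{-\beta}$ in the cost, but it says nothing about a constant relative error. It also does not apply to two measures, since the encoding of equations needs two commodities. Uniform instances with $m=2$ are easy. For general masses, we do not know whether MSB with $m=2$ can be approximated within a constant factor smaller than $2$.

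\end{document}
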